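# A direct convergence proof for the two time scale actor–critic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actor–critic algorithm of Borkar and Konda is shown to converge to the optimal policies by one supermartingale estimate followed by elementary pathwise arguments. The original theorem describes its exploration noise only qualitatively and is false for some noises of that description. We prove it for every finite discounted problem and all admissible step-sizes, with an explicit class of noises meeting the description.

**Keywords.** Actor–critic algorithm; Markov decision processes; projected stochastic approximation; two time scales; exploration noise.

## 1. Introduction

Policy iteration solves a Markov decision process (MDP) by alternately evaluating a policy and improving it. Actor–critic algorithms (Barto *et al* 1983) do both at once, using simulated transitions. Borkar & Konda (1997) proposed running the evaluation, or critic, with larger steps than the improvement, or actor. Their main result (theorem 2 there) says that, with probability one, the critic converges to the value function and the actor to the set of optimal policies.

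Their proof passes to limiting ordinary differential equations (ODEs). It uses the two time scale theorem of Borkar (1997), which rests on a converse Liapunov theorem, together with the theory of projected algorithms (Kushner & Clark 1978) and results on the avoidance of unstable equilibria (Pemantle 1990). We use none of these. One lemma removes the simulation noise from both recursions. We then show that the costs of the policies converge, and that a suboptimal limit would force some action probability to grow without bound.

The statement itself needs care. The actor is perturbed by a noise meant to drive it off the faces of the simplex. The original asks only that this noise be small and diminishing, with a positive density on a shrinking neighbourhood of the origin. *As a claim about every such noise, the theorem is false* (§ 5), so the noise has to be chosen. We prove the full conclusion for any noise that is *persistent* in the sense of § 2. This class contains noises of exactly the original description, chosen from the step-sizes alone. Nothing further is assumed about the MDP, the initial condition or the step-sizes. The proof also extends to the asynchronous algorithm (theorem 3 there), but only under an additional condition on the update schedule.

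The closest later analyses also use limiting ODEs. The recursion reappears as algorithm 2 of Konda & Borkar (1999); our counterexamples address only the 1997 statement. Prashanth *et al* (2015) study a variant and treat unstable equilibria in a remark. Singh *et al* (2026) handle projections through the Skorokhod map and obtain rates for a different actor, relative to a constrained class of policies.

Several of our ingredients are borrowed. Subtracting an averaged noise sequence is a device of Tsitsiklis (1994), and auxiliary projected iterates appear in Nemirovski *et al* (2009). Lemma 3 combines the policy improvement identity (see Kakade & Langford 2002) with a standard argument for Liapunov functions with few critical values (see Benaïm 1999). Agarwal *et al* (2021), treating exact softmax policy gradient, likewise prove convergence of the values first and then exclude an improving action. Boundary traps, and their removal by a vanishing perturbation, are known for the two-armed bandit algorithm (Lamberton *et al* 2004; Lamberton & Pagès 2008).

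Section 2 sets up the algorithm and the noise. The probabilistic lemma is in § 3 and the convergence proof in § 4. Section 5 gives the counterexamples, and § 6 mentions what remains open.

## 2. MDPs and the actor–critic algorithm

Consider an MDP with states $S=\{1,\dots,s\}$, actions $A=\{a_0,\dots,a_r\}$, transition probabilities $p(i,j,a)$, running cost $k(i,a)$ and discount factor $\alpha\in(0,1)$. A (stationary randomised) policy $\pi$ assigns to each state $i$ a probability vector $\pi(i,\cdot)$ on $A$. Put

$$k_\pi(i)=\sum_a\pi(i,a)k(i,a),\qquad Q_\pi(i,j)=\sum_a\pi(i,a)p(i,j,a),\qquad F(\pi,x)=k_\pi+\alpha Q_\pi x .$$

The map $F(\pi,\cdot)$ is an $\alpha$-contraction for $\|\cdot\|_\infty$. Its fixed point $V_\pi=(I-\alpha Q_\pi)^{-1}k_\pi$ is the discounted cost of $\pi$, and is a smooth, hence Lipschitz, function of $\pi$. For $x\in R^s$ let

$$g(x;i,a)=x(i)-k(i,a)-\alpha\sum_j p(i,j,a)x(j).$$

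Then

$$\sum_a\pi(i,a)g(x;i,a)=x(i)-F(\pi,x)(i),\quad\text{which vanishes for }x=V_\pi. \tag{1}$$

From dynamic programming we need only the following fact (Puterman 1994, chapter 6). The value function $V$ is the unique solution of $\max_a g(V;i,a)=0$, $i\in S$. A policy $\pi$ is optimal if $V_\pi=V$.

Let $a(n),b(n)\in(0,1)$ be decreasing step-sizes with

$$\sum_n a(n)=\sum_n b(n)=\infty,\qquad \sum_n b(n)^2<\infty,\qquad a(n)=o(b(n)). \tag{2}$$

Index the coordinates of $R^r$ by $A\setminus\{a_0\}$, with unit vectors $e_a$ and Euclidean norm $|\cdot|$. A probability vector $w$ on $A$ is determined by its restriction $\hat w$ to $A\setminus\{a_0\}$, which lies in $D=\{x\in R^r: x\ge0,\ \sum_a x(a)\le1\}$. Let $P$ be the Euclidean projection onto $D$. From arbitrary $V_0$ and $\pi_0$, the centralized algorithm computes, for all $i\in S$,

$$V_{n+1}(i)=V_n(i)+b(n)\big[k_{\pi_n}(i)+\alpha V_n(\xi_n(i))-V_n(i)\big], \tag{3}$$

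$$\hat\pi_{n+1}(i)=P\Big(\hat\pi_n(i)+a(n)\Big[\sum_{a\ne a_0}\pi_n(i,a)\big(V_n(i)-k(i,a)-\alpha V_n(\eta_n(i,a))\big)e_a+\phi_n(i)\Big]\Big). \tag{4}$$

Here $\phi_n(i)\in R^r$ is the exploration noise, which may be common to all states. Let $\mathcal F_n$ be the history before the transitions $\xi_n,\eta_n$ are simulated, including $\phi_n$ and anything drawn in advance. Given $\mathcal F_n$, the law of $\xi_n(i)$ is $Q_{\pi_n}(i,\cdot)$ and that of $\eta_n(i,a)$ is $p(i,\cdot,a)$.

It remains to specify the noise. Call a deterministic, positive, nonincreasing sequence $\{\epsilon_n\}$ *slow* if

$$\epsilon_{n+1}\ge\big(1-\tfrac12a(n)\big)\epsilon_n,\qquad \frac{a(n)}{b(n)}=o(\epsilon_n),\qquad \sum_n\frac{b(n)^2}{\epsilon_n^2}<\infty. \tag{5}$$

By (2), the sequence $\epsilon_n\equiv1$ is slow. Slow sequences tending to zero also always exist. Let $\rho_n=\sum_{m\ge n}b(m)^2$ and

$$\theta_n=\max\Big(\rho_n^{1/4},\ \sup_{m\ge n}\sqrt{a(m)/b(m)}\Big),\qquad \epsilon_0=\theta_0,\qquad \epsilon_{n+1}=\max\big(\theta_{n+1},(1-\tfrac12a(n))\epsilon_n\big).$$

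Then $\epsilon_n\downarrow0$, since $\theta_n\downarrow0$ and $\sum a(n)=\infty$. Moreover $a(n)/b(n)\le\theta_n\epsilon_n$ and $b(n)^2/\epsilon_n^2\le2(\sqrt{\rho_n}-\sqrt{\rho_{n+1}})$, which gives (5). Any positive multiple of a slow sequence is slow. For $a(n)=1/n$ and $b(n)=n^{-2/3}$, $n\ge2$, one may simply take $\epsilon_n=n^{-1/7}$.

For $v\in R^r$ we use the convention $v(a_0)=0$. Say that $v$ *favours $a\in A$ by $\delta$* if $v(a)\ge v(a')+\delta$ for all $a'\in A\setminus\{a\}$. The *duration* of a finite interval $I$ of integers is $\sum_{n\in I}a(n)$.

**Definition.** The noise is *persistent* if there is a slow sequence $\epsilon_n\to0$ such that, with probability one:

(i) $\phi_n=O(\epsilon_n)$;

(ii) for each $(i,a)\in S\times A$ there is a $\delta>0$ such that $\phi_n(i)$ favours $a$ by $\delta\epsilon_n$ throughout intervals of arbitrarily large duration.

For the basic example, draw in advance bounded i.i.d. vectors $U_0,U_1,\dots$ with a density that is positive near the origin. Take any slow $\epsilon_n\to0$ and set

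$$\phi_n(i)=\epsilon_nU_{\lfloor t(n)\rfloor},\qquad t(n)=\sum_{m<n}a(m). \tag{6}$$

For small $\delta$, the vector $U_m$ favours a given $a$ by $\delta$ with positive probability. Arbitrarily long runs of such $m$ therefore occur with probability one, and a run of length $L$ gives an interval of duration at least $L-1$. Thus (6) is persistent. It is also diminishing, as small as we please, and has a positive density on a shrinking neighbourhood of the origin.

## 3. Stochastic approximation

We use the supermartingale convergence theorem in the form of Robbins & Siegmund (1971). If $u_n,\beta_n,\gamma_n\ge0$ are adapted, $E[u_{n+1}\mid\mathcal F_n]\le u_n-\beta_n+\gamma_n$, and $\sum\gamma_n<\infty$ a.s., then a.s. $u_n$ converges and $\sum\beta_n<\infty$.

**Lemma 1.** *Let $\{\epsilon_n\}$ be slow, let $\{c(n)\}$ be $\{a(n)\}$ or $\{b(n)\}$, and let $\Pi$ be the Euclidean projection onto a closed convex set $K$. Suppose that $x_n\in K$, $h_n$ and $M_n$ are adapted and*

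$$x_{n+1}=\Pi\big(x_n+c(n)[h_n+M_{n+1}]\big),$$

*where $E[M_{n+1}\mid\mathcal F_n]=0$ and $\sup_nE[|M_{n+1}|^2\mid\mathcal F_n]<\infty$ a.s. Then there are $y_n\in K$ such that, with probability one,*

$$x_n-y_n=o(\epsilon_n),\qquad y_{n+1}=\Pi\big(y_n+c(n)[h_n+o(\epsilon_n)]\big).$$

*Proof.* Define $y_0=x_0$ and

$$y_{n+1}=\Pi\big(y_n+c(n)[h_n+x_n-y_n]\big).$$

It suffices to show that $u_n=|x_n-y_n|^2/\epsilon_n^2\to0$. Since $\Pi$ is nonexpansive,

$$|x_{n+1}-y_{n+1}|\le\big|(1-c(n))(x_n-y_n)+c(n)M_{n+1}\big|.$$

For large $n$ we have $a(n)\le c(n)\le b(n)$, so (5) gives $\epsilon_{n+1}^2\ge(1-c(n))\epsilon_n^2$. Also $\epsilon_{n+1}\ge\epsilon_n/2$. Squaring and taking conditional expectations,

$$E[u_{n+1}\mid\mathcal F_n]\le u_n-c(n)u_n+4\,\frac{b(n)^2}{\epsilon_n^2}\,E[|M_{n+1}|^2\mid\mathcal F_n].$$

The last term is a.s. summable. Hence $u_n$ converges and $\sum c(n)u_n<\infty$. As $\sum c(n)=\infty$, the limit is zero. □

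## 4. Convergence analysis

Assume that $\phi_n\to0$ a.s. If the noise is persistent, let $\{\epsilon_n\}$ be the slow sequence in the definition. Otherwise take $\epsilon_n\equiv1$.

By induction in (3), $\|V_n\|_\infty\le\max(\|V_0\|_\infty,\|k\|_\infty/(1-\alpha))$. The brackets in (3) and (4) therefore differ from their conditional means by bounded martingale differences. Apply lemma 1 to (3) with $K=R^s$, and to (4) with $K=D$ for each $i$. This gives vectors $W_n$ and policies $\mu_n$ with

$$V_n-W_n=o(\epsilon_n),\qquad \pi_n-\mu_n=o(\epsilon_n).$$

Apart from $\phi_n$, the conditional means are polynomials in the bounded variables $(\pi_n,V_n)$. Replacing these variables by $(\mu_n,W_n)$ costs $o(\epsilon_n)$, so

$$W_{n+1}=W_n+b(n)\big[F(\mu_n,W_n)-W_n+o(\epsilon_n)\big], \tag{7}$$

$$\hat\mu_{n+1}(i)=P\Big(\hat\mu_n(i)+a(n)\Big[\sum_{a\ne a_0}\mu_n(i,a)g(W_n;i,a)e_a+\phi_n(i)+o(\epsilon_n)\Big]\Big). \tag{8}$$

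The rest of the proof is deterministic. Fix a sample path on which these relations and the assumptions on the noise hold; constants may depend on the path. Write $J_n=V_{\mu_n}$ and $g_n(i,a)=g(J_n;i,a)$.

**Lemma 2.** $W_n-J_n=o(\epsilon_n)$.

*Proof.* By (8), $\mu_{n+1}-\mu_n=O(a(n))$. Hence $J_{n+1}-J_n=O(a(n))$, which is $o(b(n)\epsilon_n)$ by (5). Since $F(\mu_n,\cdot)$ is an $\alpha$-contraction fixing $J_n$, (7) gives

$$\|W_{n+1}-J_{n+1}\|_\infty\le\big(1-(1-\alpha)b(n)\big)\|W_n-J_n\|_\infty+o(b(n)\epsilon_n).$$

Let $u_n=\|W_n-J_n\|_\infty/\epsilon_n$ and $\kappa=(1-\alpha)/2$. Since $\epsilon_n/\epsilon_{n+1}=1+o(b(n))$, we get $u_{n+1}\le(1-\kappa b(n))u_n+o(b(n))$ for large $n$. So for each $\theta>0$, eventually

$$(u_{n+1}-\theta)^+\le(1-\kappa b(n))(u_n-\theta)^+ .$$

As $\sum b(n)=\infty$, it follows that $\limsup u_n\le\theta$. □

We may now replace $W_n$ by $J_n$ in (8). Put

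$$w_n(i,a)=\mu_n(i,a)\big(1+a(n)g_n(i,a)\big),\qquad a\in A.$$

Then (8) becomes

$$\hat\mu_{n+1}(i)=P\big(\hat w_n(i)+a(n)v_n(i)\big),\qquad v_n(i)=\phi_n(i)+o(\epsilon_n)\to0. \tag{9}$$

By (1), the entries of $w_n(i,\cdot)$ sum to one. They are nonnegative for large $n$, because $g_n$ is bounded. For such $n$ the projection fixes $\hat w_n(i)$, and nonexpansiveness gives

$$|\mu_{n+1}(i,a)-w_n(i,a)|\le\sqrt r\,a(n)|v_n(i)|\qquad\text{for all }a\in A,\text{ including }a_0. \tag{10}$$

**Lemma 3.** *$J_n$ converges to an element of the finite set $\mathcal V$ of costs of nonrandomised stationary policies.*

*Proof.* Let $\sigma_\pi(i)=\sum_a\pi(i,a)g(V_\pi;i,a)^2$. If $\sigma_\pi=0$, choose for each $i$ an action $f(i)$ with $\pi(i,f(i))>0$. Then $g(V_\pi;i,f(i))=0$ for all $i$, so $V_\pi$ is the cost of $f$. Thus $\sigma_\pi=0$ implies $V_\pi\in\mathcal V$.

Write $Q=Q_{\mu_{n+1}}$. We have $(I-\alpha Q)(J_n-J_{n+1})=J_n-F(\mu_{n+1},J_n)$. By (1) and (10), the $i$th entry of this vector is

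$$\sum_a\mu_{n+1}(i,a)g_n(i,a)=\sum_a w_n(i,a)g_n(i,a)+o(a(n))=a(n)\big(\sigma_{\mu_n}(i)+o(1)\big).$$

The matrix $(I-\alpha Q)^{-1}=\sum_{m\ge0}(\alpha Q)^m$ dominates $I$ entrywise and has row sums $1/(1-\alpha)$. Therefore, componentwise,

$$J_n-J_{n+1}\ge a(n)\big(\sigma_{\mu_n}-o(1)\big). \tag{11}$$

Fix $\lambda\in(0,\infty)^s$ and suppose that the bounded sequence $\lambda\cdot J_n$ does not converge. Choose $\ell<\ell'$ strictly between its lower and upper limits, with $[\ell,\ell']$ disjoint from the finite set $\lambda\cdot\mathcal V$. On the compact set $\{\pi:\lambda\cdot V_\pi\in[\ell,\ell']\}$, the continuous function $\lambda\cdot\sigma_\pi$ is positive, hence bounded away from zero. So by (11), for large $n$, the sequence $\lambda\cdot J_n$ decreases whenever it lies in $[\ell,\ell']$. Its increments tend to zero, so it crosses $\ell'$ upwards only finitely often. This contradicts the choice of $\ell'$.

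Such $\lambda$ span $R^s$, so $J_n$ converges. Summing (11) and using $\sum a(n)=\infty$ gives $\liminf_n\sum_i\sigma_{\mu_n}(i)=0$. Hence some limit point $\pi$ of $\{\mu_n\}$ has $\sigma_\pi=0$, and $\lim J_n=V_\pi\in\mathcal V$. □

The last lemma says that the projection cannot cancel a push towards an action.

**Lemma 4.** *Let $w,w'$ be probability vectors on $A$ with $\hat w'=P(\hat w+v)$. If $v$ favours $a$ by $\delta>0$, then $w'(a)\ge\min(1,\,w(a)+\delta/2)$.*

*Proof.* Suppose not. Put $d=\hat w'-\hat w$, with the conventions $d(a_0)=0$ and $e_{a_0}=0$. Then $d(a)<\delta/2$, whether or not $a=a_0$.

Consider any $a'\ne a$ with $w'(a')>0$. There is at least one, since $w'(a)<1$. The point $\hat w'+t(e_a-e_{a'})$ lies in $D$ for small $t>0$. As $\hat w'$ is the point of $D$ nearest to $\hat w+v$, we have $(v-d)\cdot(e_a-e_{a'})\le0$, whence

$$d(a')\le d(a)-\delta<-\delta/2 .$$

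So $a'\ne a_0$ and $w'(a')<w(a')-\delta/2$. Every other $a'\neq a$ has $w'(a')=0\le w(a')$, while $w'(a)<w(a)+\delta/2$. Summing over $A$ gives $1<1$. □

**Theorem 1.** *Assume (2), and let $\phi_n\to0$ a.s. The following hold with probability one for the algorithm (3)–(4).*

(a) *$V_n$ and $V_{\pi_n}$ converge to a common limit, which is the cost of a nonrandomised stationary policy.*

(b) *If the noise is persistent, for instance if it is given by (6), then $(V_n,\pi_n)$ converges to the set $\{(V,\pi):\pi\text{ is an optimal stationary randomised policy}\}$.*

*Proof.* Part (a) follows from lemmas 2 and 3, since $V_n-W_n\to0$ and $\pi_n-\mu_n\to0$. Call the limit $J$. For (b) it suffices to prove $J=V$, because then every limit point of $\{\pi_n\}$ is optimal.

By (1), $\max_ag(J;i,a)\ge0$ for all $i$. If $J\ne V$, one of these inequalities is strict. There are then $i$, $a$ and $\gamma>0$ such that $g_n(i,a)\ge2\gamma$ for all large $n$. Put $z_n=\mu_n(i,a)$. Since $v_n=O(\epsilon_n)$, (10) gives a constant $C>0$ such that, for large $n$,

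$$z_{n+1}\ge z_n+a(n)(2\gamma z_n-C\epsilon_n).$$

Suppose that $\gamma z_n\ge C\epsilon_n$ for one such $n$. Then $z_{n+1}\ge(1+\gamma a(n))z_n$, and so $\gamma z_{n+1}\ge C\epsilon_{n+1}$ as well. By induction $z_n\to\infty$, which is impossible. Hence

$$0\le z_n/\epsilon_n<C/\gamma\qquad\text{for all large }n. \tag{12}$$

In particular, $z_n<1$ eventually.

Now let $n$ be large and let $\phi_n(i)$ favour $a$ by $\delta\epsilon_n$. Then $a(n)v_n(i)$ favours $a$ by $\delta a(n)\epsilon_n/2$. Apply lemma 4 to (9), noting that $w_n(i,a)\ge z_n$ and $z_{n+1}<1$. This gives $z_{n+1}\ge z_n+\delta a(n)\epsilon_n/4$, and therefore

$$\frac{z_{n+1}}{\epsilon_{n+1}}\ge\frac{z_n}{\epsilon_n}+\frac{\delta}{4}\,a(n).$$

By (12), beyond some fixed time every interval of such $n$ has duration at most $4C/(\gamma\delta)$. The steps before that time have finite total duration, so this contradicts persistence. □

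*Remark.* Adding to $\phi_n$ a bounded $\mathcal F_{n+1}$-measurable term with zero conditional mean given $\mathcal F_n$ changes only $M_{n+1}$ in lemma 1. Thus (b) also covers bounded noise drawn independently at each step, provided its sequence of means is persistent.

We turn to the asynchronous algorithm. Let $j$ denote a component of (3) or (4), and let $c=b$ or $c=a$ accordingly. Its step-size is now

$$c_j(n)=c(\nu_j(n))\,I\{j\text{ is updated at time }n\},$$

where $\nu_j(n)$ counts its updates up to and including time $n$. The values $V_n(\xi_n(i))$ and $V_n(\eta_n(i,a))$, and the probability vector $\pi_n(i,\cdot)$ used by the critic, may be up to $N$ steps out of date. We take the delays to be $\mathcal F_n$-measurable. The set updated at time $n$ is $\mathcal F_{n+1}$-measurable and conditionally independent of $(\xi_n,\eta_n)$ given $\mathcal F_n$. Assume that, with probability one, for each $j$,

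$$c(\nu_j(n-1))=O(c(n)),\qquad E[c_j(n)\mid\mathcal F_n]=c(n)\big(1+o(\epsilon_n)\big). \tag{13}$$

The first condition follows from the assumptions of Borkar and Konda that $\liminf\nu_j(n)/n>0$ and that $\sup_nc(\lfloor xn\rfloor)/c(n)<\infty$ for $x\in(0,1)$. The second is additional.

For example, let the update sets be i.i.d. and contain $j$ with probability $p_j>0$. Take the step-sizes from their list $1/(n\ln n)$, $1/n$, $(\ln n)/n$, with $n\geq3$. Then $\nu_j(n)=p_jn+O(n^{2/3})$ a.s., so $E[c_j(n)\mid\mathcal F_n]/c(n)=1+O(1/\ln n)$. Hence (13) holds with the slow sequence $\epsilon_n=(\ln n)^{-1/3}$.

**Theorem 2.** *Under (13), theorem 1 holds for the asynchronous algorithm.*

*Proof.* The bound on $V_n$ is unchanged. Write each increment, before projection, as $c(n)[h_n+M_{n+1}]$, where $c(n)h_n$ is its conditional mean. Since $c_j(n)\le c(\nu_j(n-1))$, the first part of (13) gives the moment bound in lemma 1. It also shows that the iterates move by $O(b(n))$ per step, which is $o(\epsilon_n)$ by (5). As $\epsilon_{n-N}\le2^N\epsilon_n$, delayed and current values differ by $o(\epsilon_n)$. By the second part of (13), $h_n$ then differs from its centralized counterpart by $o(\epsilon_n)$. So lemma 1 again yields (7) and (8), and the rest of the proof is unchanged. □

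## 5. Counterexamples

The noise (6) shrinks slowly and is redrawn slowly. We show that neither feature can simply be dropped.

Take one state, $A=\{a_0,a_1\}$, $k(1,a_0)=-1$, $k(1,a_1)=0$ and $\alpha=9/10$. The only optimal policy chooses $a_0$, and $V=-10$. With $z_n=\pi_n(1,a_0)$ and $u_n=V_n/10$, the algorithm reads

$$u_{n+1}=u_n-\tfrac1{10}b(n)(u_n+z_n),\qquad z_{n+1}=P\big(z_n-a(n)[(1-z_n)u_n+\phi_n]\big),$$

where $P$ projects onto $[0,1]$.

### 5.1 *Example 1*

Take any step-sizes satisfying (2), and let $\beta_n=\prod_{m<n}(1-b(m)/10)$, which tends to zero. Start from $z_0=0$, $u_0=1$. If $|\phi_n|\le\beta_n$ for all $n$, induction gives $z_n=0$ and $u_n=\beta_n$. The actor thus stays at the worst policy forever, and $V_n\to0\ne V$. Starting from the uniform policy does not help: if $u_0$ is large, then $z_n=0$ and $u_n\ge\beta_n$ for all $n\ge1$.

Independent $\phi_n$, uniform on $[-\beta_n,\beta_n]$, meet the original description. This refutes the unqualified form of theorem 2 of Borkar & Konda (1997), and hence of their theorem 3. The trap has Lebesgue measure zero, but the projection maps the whole support of the noisy step onto it.

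### 5.2 *Example 2*

Index time from a large integer $n_0$, and let $b(n)=1/n$, $a(n)=1/(n\ln n)$, $z_{n_0}=0$, $u_{n_0}=1$. Let $\{\phi_n\}$ be *any* noise with $|\phi_n|\le1$ and $E[\phi_n\mid\mathcal G_n]=0$, where $\mathcal G_n=\sigma(\phi_m,\ m<n)$. It may shrink arbitrarily slowly, or not at all. We claim that $z_n\to0$ with probability at least $1/2$.

Let $\tau$ be the first $n$ with $z_n>n^{-1/3}$. For $n<\tau$ we have $n^{-1/4}\le u_n\le1$. Indeed, these bounds imply $z_n\le u_n$, so that, $n_0$ being large,

$$u_n\ge u_{n+1}\ge\Big(1-\frac1{5n}\Big)n^{-1/4}\ge(n+1)^{-1/4}.$$

For $n<\tau$ it follows that $a(n)u_n\ge a(n)n^{1/12}z_n\ge z_n/n$. Since also $z_n\le1/2$,

$$E[z_{n+1}^2\mid\mathcal G_n]\le z_n^2-a(n)u_nz_n+4a(n)^2\le\Big(1-\frac1n\Big)z_n^2+4a(n)^2 .$$

Thus $X_n=n^{2/3}z_n^2$ satisfies $E[X_{n+1}\mid\mathcal G_n]\le X_n+n^{-4/3}$ on $\{n<\tau\}$. As $X_{n_0}=0$ and $X_\tau>1$,

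$$\Pr(\tau<\infty)\le\sup_nE[X_{n\wedge\tau}]\le\sum_{n\ge n_0}n^{-4/3}\le\tfrac12 .$$

On $\{\tau=\infty\}$ we have $z_n\to0$, which proves the claim.

## 6. Further directions

*Centred independent noise:* Example 2 uses a critic that forgets its initial error more slowly than the noise averages out. It leaves open whether slowly shrinking, centred, independent noise suffices for a faster critic, such as one with $b(n)=n^{-2/3}$.

*General update schedules:* We do not know whether theorem 2 survives without the second condition in (13). General results on asynchronous stochastic approximation also use a balance condition beyond positive update frequencies (Borkar 1998 and its erratum; Yu *et al* 2024). It would be useful to adapt lemma 1 to such conditions, so as to cover updates along a single trajectory of the MDP.
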